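# Triangular Flows Without Positivity or Compact Support: Lower Envelopes, Tails, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence rates for triangular flows concern compactly supported targets that stay away from zero. We remove both restrictions, using a single penalized Kullback-Leibler estimator that is not told the smoothness $s$. Under the usual assumptions it converges at the rate $n^{-2s/(2s+d)}$, on any convex support and with no relation between $s$ and $d$. We then replace positivity by an arbitrary smooth lower envelope, and compact support by a tail bound. In both settings we prove upper and lower bounds that match without logarithmic loss whenever the rate is of power-logarithmic type. For $s>2$, zeros of the target produce new exponents: a quadratic zero along a face of the cube is harmless exactly when $d\le4$.

## 1 Introduction

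A triangular flow models a target density $f$ on $\mathbb R^d$ by a monotone triangular map that sends it to a known source density $g$. Irons, Scetbon, Pal and Harchaoui [1] analyzed the minimizer $S^n$ of the sample Kullback-Leibler (KL) objective over a ball of smooth triangular maps. For $s$-smooth densities bounded away from zero on compact convex supports, their main theorem reads

$$
\mathbb E\,\mathrm{KL}(S^n\#f\,\|\,g)\lesssim\begin{cases}n^{-1/2},&d<2s,\\ n^{-1/2}\log n,&d=2s,\\ n^{-s/d},&d>2s.\end{cases}\tag{1}
$$

Wang and Marzouk [2] improved this to the minimax rate $n^{-2s/(2s+d)}$ on the cube, for a known $s>d/2$ and a product source. They keep the lower bound on $f$ and leave its removal open. See [3] for a recent survey.

These hypotheses exclude Gaussian, Student and most Beta targets, as well as the Gaussian source. They serve to place the true map in a smooth ball, and outside product domains they do not even ensure that. For instance, the triangular map from the uniform law on $\{0\le x_1\le x_2\le1\}$ to the uniform law on the square is $(x_1/x_2,\,x_2^2)$.

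**Contributions.** We keep the objective and the loss of [1], and replace the smooth ball by a penalized class of piecewise smooth flows. One estimator then has all the rates below, for any source $g$.

| Assumption on the $s$-smooth target | KL rate |
|---|---|
| $f\ge c>0$ on a convex body | $n^{-2s/(2s+d)}$ |
| no lower bound, on a convex body | $n^{-s/(s+d)}$ |
| $f\ge c\,x_1^a$ on the cube, integer $2\le a<s$ | $n^{-2s/(2s+d)}+n^{-\frac{s(a+1)}{s(a+1)+a(d-1)}}$ |
| tail of order $t^{-\alpha}$ on $\mathbb R^d$ | $n^{-\frac s{s+d}\frac\alpha{\alpha+d}}$ |
| sub-Gaussian tail on $\mathbb R^d$ | $n^{-s/(s+d)}(\log n)^{d/2}$ |

Each rate is minimax optimal (for the first two rows we prove this on the cube). The first row improves all three cases of (1). The third is an instance of Theorem 4.1, which treats every smooth lower envelope at once.

**Related work.** Penalized likelihood over piecewise polynomials on dyadic partitions was studied by Willett and Nowak [4], who obtain Hellinger rates up to logarithms. For dyadic histograms, [5] gives KL bounds with logarithmic factors. The model selection theorems of [6, 7] control divergences smaller than KL.

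The level $n^{-s/(s+d)}$ is familiar from pointwise estimation [8] and entropy estimation [9], mainly for $s\le2$. The effect of tails on $L^p$ risks is studied in [10]. The mixture estimators of [11] give KL rates for a known class in terms of its entropy. We are not aware of an earlier version of Theorem 4.1 or Corollary 4.2 for any estimator, or of minimax rates for triangular flows without positivity or compact support.

Our proofs borrow the averaging of a candidate density with the truth [15], summation over codes [16], and stopping-time partitions [17]. Lemma A.2 is in the spirit of the comparisons between KL and Hellinger distance in [12, 13, 14].

## 2 Triangular Flows

**Knöthe-Rosenblatt rearrangement.** Fix any Lebesgue density $g$ on $\mathbb R^d$. For a density $q$, let $S_q$ be the Knöthe-Rosenblatt (KR) map from $q$ to $g$. Its $k$th component depends on $x_k,\dots,x_d$ and is the monotone transport between the corresponding conditional laws. This map is invertible up to null sets, and $q=(g\circ S_q)\prod_k\partial_kS_{q,k}$ holds $q$-almost everywhere [18]. Hence, whenever $f\ll q$,

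$$\mathrm{KL}(S_q\#f\,\|\,g)=\mathrm{KL}(f\,\|\,q).$$

**Kullback-Leibler objective.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and law $P$. With $q$ as the version of the pulled-back density, the sample objective of [1] is

$$\widehat{\mathrm{KL}}(S_q)=\frac1n\sum_{i=1}^n\log\frac{f(X_i)}{q(X_i)}.$$

The unknown $f$ contributes only an additive constant.

### 2.1 A penalized estimator of the KR map

**Bounded domains.** Let $\mathcal X$ be a known convex body containing the support of $f$. We build a binary tree of convex *cells* with root $\mathcal X$. Each cell is cut by the hyperplane that bisects the longest side of its bounding box, with ties going to the smallest coordinate index. Cell boundaries are null and will be ignored. A *partition* $\mathcal P$ is a finite tiling by cells.

Fix an integer $r\ge1$. A *model* is a pair $(\mathcal P,q)$ in which the density $q$ is a nonzero polynomial of degree at most $r$ on each $K\in\mathcal P$. Writing $q(K)=\int_Kq$, set

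$$
\operatorname{pen}(\mathcal P,q)=\frac{\lambda|\mathcal P|}n+t-1-\log t,\qquad t=\max\Big\{1,\ \frac1{n\min_{K\in\mathcal P}q(K)}\Big\}.\tag{2}
$$

The terms in $t$ cancel unless some cell has mass below $1/n$.

**Definition 2.1.** Let $(\hat{\mathcal P},\hat q)$ be any measurable choice of model that minimizes $\widehat{\mathrm{KL}}(S_q)+\operatorname{pen}(\mathcal P,q)$ to within $1/n$. From now on, $S^n=S_{\hat q}$.

We fix $\lambda\ge\lambda_0(d,r)$, the constant of Lemma A.3. That lemma also shows that the infimum is almost surely finite.

**The whole space.** Put $\Sigma_{-1}=[-1,1]^d$ and $\Sigma_j=\{2^j<|x|_\infty\le2^{j+1}\}$ for $j\ge0$. Define

$$\Phi(x)=x+2e_1\ \text{ on }\Sigma_{-1},\qquad\Phi(x)=2^{-2j-1}x\ \text{ on }\Sigma_j,\quad j\ge0.$$

Up to null sets, $\Phi$ is a bijection from $\mathbb R^d$ onto the box $[-1,3]\times[-1,1]^{d-1}$. Cells of $\mathcal X=\mathbb R^d$ are preimages of cells of the box. Model densities are $q=(q_0\circ\Phi)\det\nabla\Phi$, where $q_0$ is a model density on the box. Definition 2.1 is unchanged. The map $\Phi$ only specifies the densities, and the flow is still the triangular map $S_{\hat q}$.

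## 3 Statistical Guarantees

All our upper bounds come from one inequality, which assumes nothing about $f$.

**Theorem 3.1 (oracle inequality).** *Let $\mathcal X$ be a convex body or $\mathbb R^d$. There is $C=C(d,r,\lambda)$ such that, for every density $f$ on $\mathcal X$, every source $g$ and every $n\ge1$,*

$$\mathbb E\,\mathrm{KL}(S^n\#f\,\|\,g)\le C\inf_{(\mathcal P,q)}\Big\{\mathrm{KL}(S_q\#f\,\|\,g)+\frac{|\mathcal P|}n\Big\}.$$

*Proof idea.* An exponential inequality bounds the Hellinger loss and the size of $\hat{\mathcal P}$. For polynomials, KL can be much larger than the Hellinger loss only on cells whose mass is badly underestimated. We use the optimality of the selected partition to control the total cost of those cells. Complete proofs are in the Supplement.

Throughout, $0<s\le r+1$. The norm $\|f\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of those of top order.

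**Corollary 3.2 (KL convergence rate).** *Let $\mathcal X$ be a convex body and $\|f\|_{C^s(\mathcal X)}\le L$. Then*

$$\mathbb E\,\mathrm{KL}(S^n\#f\,\|\,g)\lesssim\begin{cases}n^{-s/(s+d)}&\text{always},\\ n^{-2s/(2s+d)}&\text{if }f\ge c>0.\end{cases}$$

*The constants depend only on $d,r,\lambda,s,L,\operatorname{diam}\mathcal X$ and, in the second case, $c$.*

**Remark 3.3 (convergence of the map).** Let $g$ be standard Gaussian and $S^*=S_f$. For an increasing triangular map $T$, Talagrand's inequality holds in the form $\int|T(y)-y|^2g(y)\,dy\le2\,\mathrm{KL}(T\#g\|g)$ [18]. Taking $T=S^n\circ(S^*)^{-1}$ shows that every upper bound in this paper also applies to $\mathbb E\|S^n-S^*\|_{L^2(f)}^2$.

## 4 Vanishing Densities and Unbounded Supports

For a class $\mathcal F$ of densities, let

$$R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\,\mathrm{KL}(f\|\tilde f),\qquad\hat R_n(\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\,\mathrm{KL}(S^n\#f\|g).$$

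The infimum runs over all density estimators, so it includes all invertible flows.

**Lower envelopes.** Let $\mathcal X=[0,1]^d$ and $L\ge L_0(s,d)$, a sufficiently large constant. Let $\rho\ge0$ be any function with $\int\rho\le1/2$ and $\|\rho\|_{C^s}\le L/2$. Define

$$\mathcal F_\rho=\{f\text{ a density}:\ \|f\|_{C^s}\le L,\ f\ge\rho\}.$$

For a dyadic cube $Q\subseteq\mathcal X$ of side $h_Q$, put

$$J(Q)=\int_Q\frac{h_Q^{2s}}{\rho(x)+h_Q^s}\,dx,\qquad N_n(\rho)=1+\#\{Q:\ nJ(Q)\ge1\}.$$

**Theorem 4.1 (rates under any envelope).** *With constants that depend on $d,r,\lambda,s,L$ but not on $\rho$ or $n$,*

$$R_n(\mathcal F_\rho)\le\hat R_n(\mathcal F_\rho)\lesssim\frac{N_n(\rho)}n\lesssim\frac1n\sum_{m=1}^nR_m(\mathcal F_\rho).$$

*If $R_n(\mathcal F_\rho)$ or $N_n(\rho)/n$ is of exact order $n^{-\gamma}\log^\delta(n+1)$ for some $0<\gamma<1$ and $\delta\in\mathbb R$, then all four quantities are of that order.*

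The estimator does not know $\rho$. A positive constant envelope gives $N_n\asymp n^{d/(2s+d)}$, and $\rho=0$ gives $N_n\asymp n^{d/(s+d)}$. So both rates in Corollary 3.2 are optimal. Other envelopes give other exponents.

**Corollary 4.2 (a zero along a face).** *Let $\rho=c\,x_1^a$, with an integer $2\le a<s$ and a small $c>0$. Then*

$$R_n(\mathcal F_\rho)\asymp\hat R_n(\mathcal F_\rho)\asymp n^{-\frac{2s}{2s+d}}+n^{-\frac{s(a+1)}{s(a+1)+a(d-1)}}.$$

*The classical rate therefore holds if and only if $a(d-2)\le d$, whatever the value of $s>a$.*

**Tails.** The slow-rate theorems of [1] motivate combining a tail condition with a smoothness condition. The next result gives the exact trade-off between them. Let $T:[1,\infty)\to(0,\infty)$ be continuous, with $T(1)\ge1$ and $t^\alpha T(t)$ nonincreasing for some $\alpha>0$. For $L\ge L_0$, let $\mathcal G_T$ consist of the densities with $\|f\|_{C^s(\mathbb R^d)}\le L$ and $P(|X|_\infty>t)\le T(t)$ for all $t\ge1$.

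**Theorem 4.3 (tails and smoothness).** *Let $\tau=n^{-s/(s+d)}$, and let $t_n\ge1$ solve $T(t_n)=\tau t_n^d$. Then*

$$R_n(\mathcal G_T)\asymp\hat R_n(\mathcal G_T)\asymp\tau\,t_n^d.$$

The choices $T(t)=Bt^{-\alpha}$ and $T(t)=Be^{-t^2/\sigma^2}$ give the last two rows of the table. When the derivatives decay along with the density, the classical rate returns, with no logarithm.

**Proposition 4.4.** *Let $f>0$ on $\mathbb R^d$. Suppose that, for some $\gamma>2s+d$ and $B<\infty$, every unit lattice cube $Q$ satisfies*

$$\|f\|_{C^s(Q)}^2\int_Q\frac1f\le B\,(1+\operatorname{dist}(0,Q))^{-\gamma}.$$

*Then $\mathbb E\,\mathrm{KL}(S^n\#f\|g)\lesssim n^{-2s/(2s+d)}$.*

This covers $f=e^wf_0$ with $\|w\|_{C^s}<\infty$, where $f_0$ is a finite Gaussian mixture or a Student density with more than $2s$ degrees of freedom.

## 5 Discussion

The risk of $S^n$ depends neither on the source nor on the order of conditioning, because $\hat q$ does not. Our results concern the penalized estimator, and make no claim about the constrained estimator of [1]. The fitted maps are only piecewise smooth, adaptation is limited to $s\le r+1$, and the constants grow with $d$ and $r$.

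# Supplement

## A Proof of Theorem 3.1

Likelihood ratios, cell masses and KL are invariant under $\Phi$, so we may assume that $\mathcal X$ is a convex body. In this section constants depend only on $d,r,\lambda$, and all polynomials have degree at most $r$.

### A.1 Preliminaries

For $a,b\ge0$, let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$ and $\mathrm{he}(a,b)=(\sqrt a-\sqrt b)^2$. We use the elementary bounds

$$
\begin{gathered}
\mathrm{he}\le\mathrm{kl}\le(a-b)^2/b,\qquad a\le2b+2\,\mathrm{he},\\
\mathrm{kl}\le C\,\mathrm{he}\ \text{ if }a\le8b,\qquad a\le4\,\mathrm{he}\ \text{ if }a\ge4b.
\end{gathered}\tag{3}
$$

For functions $a,b$, let $D_K(a,b)$ and $H_K(a,b)$ be the integrals of $\mathrm{kl}$ and $\mathrm{he}$ over $K$. We omit the subscript when $K=\mathcal X$. By Jensen's inequality, these integrals dominate $\mathrm{kl}(a(K),b(K))$ and $\mathrm{he}(a(K),b(K))$ respectively. Direct computation gives

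$$D_K(a,b)=D_K\Big(a,\frac{a(K)}{b(K)}\,b\Big)+\mathrm{kl}\big(a(K),b(K)\big).\tag{4}$$

Put $F=nf$, $\mu=\sum_i\delta_{X_i}$ and $\ell_K(u)=u(K)-\int_K\log u\,d\mu$. Call $(\mathcal P,u)$ *admissible* if $u$ is a nonnegative polynomial with $u(K)\ge1$ on each $K\in\mathcal P$. For $u=ntq$ with $q$ a density,

$$\ell(u)-\ell(F)=n\big[\widehat{\mathrm{KL}}(S_q)+t-1-\log t\big].$$

The best admissible $t$ is the one in (2). So there is an admissible multiple $\hat u$ of $\hat q$ such that

$$\ell(\hat u)+\lambda|\hat{\mathcal P}|\le\ell(u)+\lambda|\mathcal P|+1\quad\text{for all admissible }(\mathcal P,u).\tag{5}$$

By (4), $n\,\mathrm{KL}(f\|\hat q)\le D(F,\hat u)$. Adding $1/|K|$ to a nonnegative polynomial on $K$ makes it admissible there and raises $\ell_K$ by at most $1$.

Let $\mu'$ be either $\mu$ or $\mu-\delta_{X_i}$. For a function $\phi$, put $z=\int F(e^\phi-1)\ge-n$. Both $(1+z/n)^n$ and $(1+z/n)^{n-1}$ are at most $e^{1+z}$, so

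$$\mathbb E\exp\int\phi\,d\mu'\le\exp\Big(1+\int F(e^\phi-1)\Big).\tag{6}$$

With $\phi=-(\log2)1_K$, Markov's inequality gives

$$\mathbb P\big(\mu'(K)\le F(K)/2\big)\le e^{1-F(K)/8}.\tag{7}$$

### A.2 Nonnegative polynomials

We use the Remez inequality of Brudnyi and Ganzburg [19]. For a convex body $K$, a set $E\subseteq K$ of positive measure and a polynomial $u$,

$$\sup_K|u|\le\big(4d\,|K|/|E|\big)^r\sup_E|u|.$$

**Lemma A.1.** *Let $u$ be a nonzero polynomial, nonnegative on a convex body $K$. Put $\bar u=u(K)/|K|$ and $\epsilon=1/(2r)$. Then $\sup_Ku\le C\bar u$ and $\int_K(\bar u/u)^\epsilon\le C|K|$. There is also $\kappa=\kappa(d,r)$ such that, if $K$ is a cell with child $K'$,*

$$e^{-\kappa}u(K)\le u(K')\le(1-e^{-\kappa})\,u(K).\tag{8}$$

*Proof.* The set $\{u\le2\bar u\}$ fills at least half of $K$, so the Remez inequality gives the first claim. Applied to sublevel sets, it gives $|\{u\le t\sup_Ku\}|\le4d\,t^{1/r}|K|$. Integrating this bound gives the second claim.

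Each child contains $(x+K)/2$ for a point $x\in K$ that is extreme in the coordinate being cut. Hence $|K'|\ge2^{-d}|K|$, and

$$u(K)\le C|K|\sup_{K'}u\le C'u(K').$$

Applying this to both children gives (8). ∎

**Lemma A.2.** *For nonzero polynomials $p,u$ that are nonnegative on a convex body $K$,*

$$D_K(F,u)\le C\big[D_K(F,p)+H_K(F,u)\big]+F(K)\log_+\frac{F(K)}{8u(K)}.$$

*Proof.* If $F(K)=0$, then $D_K(F,u)=H_K(F,u)$. Otherwise rescale $p$ and $u$ to have mass $F(K)$. By (4), this does not increase $D_K(F,p)$. It multiplies $H_K(F,u)$ by at most $4$, since $H_K$ between $u$ and its rescaling equals $\mathrm{he}(F(K),u(K))\le H_K(F,u)$. By (3), the mass term in (4) is at most $CH_K(F,u)$ plus the logarithmic term in the statement. We may therefore assume that $F,p,u$ have equal masses.

We first show that

$$\int_{K\cap\{p>4u\}}p\,(p/u)^\epsilon\le C\,H_K(p,u).\tag{9}$$

If $x\in K$ and $p(x)>4u(x)$, the integral of $p-4u$ over $K\cap B(x,t)$ is positive for small $t$ and negative for $t=\operatorname{diam}K$. Choose a radius at which it vanishes. The resulting convex body $A=K\cap B(x,t)$ has $p(A)=4u(A)$. By Lemma A.1 and (3),

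$$\int_Ap\,(p/u)^\epsilon\le Cp(A)\le4C\,H_A(p,u).$$

By the Besicovitch covering theorem, countably many of these balls cover $K\cap\{p>4u\}$ with overlap bounded in terms of $d$. Summing proves (9).

Next we claim the pointwise bound

$$\mathrm{kl}(F,u)\le C\big[\mathrm{kl}(F,p)+\mathrm{he}(F,u)+p\,(p/u)^\epsilon1_{\{p>4u\}}\big].$$

Where $F\le8u$, this follows from (3). Elsewhere $F\le4\,\mathrm{he}(F,u)$, and

$$\mathrm{kl}(F,u)\le\mathrm{kl}(F,p)+F+F\log(p/u).$$

If $p\le4u$, the last term is at most $F\log4$. If $p>4u$, use Young's inequality $Fy\le\mathrm{kl}(F,p)+p(e^y-1)$ with $y=\epsilon\log(p/u)$. This proves the claim.

Integrate the claim, and use (9) together with $H_K(p,u)\le2D_K(F,p)+2H_K(F,u)$. ∎

### A.3 An exponential inequality

For a cell $B$, define

$$\zeta_B=\sup_{\mathcal P,u}\Big\{\ell_B(F)-\ell_B(u)+\frac{H_B(F,u)}{256}-\frac\lambda2|\mathcal P|\Big\}.$$

Here $\mathcal P$ ranges over the partitions of $B$, and $u$ over the nonnegative piecewise polynomials on $\mathcal P$.

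**Lemma A.3.** *There is $\lambda_0(d,r)$ such that $\mathbb Ee^{\zeta_B/4}\le e$ for all $\lambda\ge\lambda_0$. The same holds with $\mu-\delta_{X_i}$ in place of $\mu$.*

*Proof.* Fix a cell $K$. Let $\xi_K$ be the supremum of $\ell_K(F)-\ell_K(u)+H_K(F,u)/256$ over polynomials $u\ge0$ on $K$. We construct countably many deterministic pairs $(\phi_\iota,a_\iota)$ such that

$$e^{\xi_K/4}\le\sum_\iota e^{\int_K\phi_\iota d\mu+a_\iota},\qquad\sum_\iota e^{\int_KF(e^{\phi_\iota}-1)+a_\iota}\le e^{C_0},\tag{10}$$

where $C_0=C_0(d,r)$.

*Covering.* The functional $\Lambda(w)=\int_Kw^2/(F+|w|)$ is even and convex. It satisfies

$$\Lambda(2w)\le4\Lambda(w),\qquad\int_K|w|-F(K)\le\Lambda(w)\le\int_K|w|,$$

and $\Lambda(u-F)\le4H_K(F,u)$ for $u\ge0$.

For $j\ge0$, let $\mathcal U_j$ be the set of polynomials $u\ge0$ with $2^j\le1+H_K(F,u)<2^{j+1}$. Differences of elements of $\mathcal U_j$ lie in $\{\Lambda\le32\cdot2^j\}$. This is a symmetric convex body in the space of polynomials, whose dimension is $\nu=\binom{d+r}d$. By Auerbach's lemma, the body contains a basis $w_1,\dots,w_\nu$ in which all its points have coordinates in $[-1,1]$.

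Put $G=2^{14}\nu$ and cover $\mathcal U_j$ by $(2G)^\nu$ coordinate boxes of side $1/G$. Two elements of the same box differ pointwise by at most $\eta=G^{-1}\sum_l|w_l|$. By convexity, $\Lambda(\eta)\le2^j/512$.

*Linearization.* In each box that meets $\mathcal U_j$, fix $u_0\in\mathcal U_j$ and put $v=(F+u_0+\eta)/2$. For $w$ in the box, define

$$z_w=\frac{F+w}{2v}-1\in\Big[-\frac\eta v,0\Big],\qquad\phi_w=\frac12\Big(\log\frac vF+z_w\Big),\qquad a_w=\frac14\int_K(F-w),$$

with $\phi_w=0$ where $F=0$. For $u\ge0$ in the box, convexity of $\ell_K$ and $\log(1+z)\le z$ give

$$\tfrac14\big[\ell_K(F)-\ell_K(u)\big]\le\tfrac12\Big[\ell_K(F)-\ell_K\Big(\frac{F+u}2\Big)\Big]\le\int_K\phi_u\,d\mu+a_u.$$

The right side is affine in $u$, so it is at most its value at one of the $2^\nu$ vertices of the box.

*Moments.* Let $w$ be a vertex and $z=z_w$. The quantity $\Gamma=\int_KF(e^{\phi_w}-1)+a_w$ is the integral of

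$$
\begin{aligned}
\sqrt{Fv}\,e^{z/2}-\frac F2-\frac{v(1+z)}2&\le-\frac{\mathrm{he}(F,v)}2+\frac z2\sqrt v\,(\sqrt F-\sqrt v)+\frac{\sqrt{Fv}}8z^2\\
&\le-\frac{\mathrm{he}(F,v)}4+\frac{vz^2}2.
\end{aligned}
$$

We used $z\le0$ in the first line and $F\le2v$ in the second. Since $vz^2\le2\eta^2/(F+\eta)$, it follows that $\Gamma\le-H_K(F,v)/4+\Lambda(\eta)$.

For $v_0=(F+u_0)/2$ we have $H_K(F,v_0)\ge H_K(F,u_0)/16$ and $H_K(v,v_0)\le\Lambda(\eta)/2$. Also $H_K(F,v)\ge H_K(F,v_0)/2-H_K(v,v_0)$. Therefore

$$\Gamma\le-\frac{H_K(F,u_0)}{128}+\frac98\Lambda(\eta)\le\frac1{128}-\frac{2^j}{256}.$$

On $\mathcal U_j$, the Hellinger term contributes at most $2^j/512$ to $\xi_K/4$. So the pairs $(\phi_w,\,a_w+2^j/512)$ satisfy (10), with

$$e^{C_0}=(4G)^\nu\sum_{j\ge0}e^{1/128-2^j/512}.$$

*Partitions.* Multiply (10) over the cells of a partition $\mathcal P$, expand the product, and apply (6) to each term. Since the cells are disjoint,

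$$\mathbb E\exp\Big(\tfrac14\sum_{K\in\mathcal P}\xi_K\Big)\le e^{1+C_0|\mathcal P|}.$$

At most $4^m$ partitions of $B$ have $m$ cells. With $\lambda_0=8(C_0+\log8)$, we get $\mathbb Ee^{\zeta_B/4}\le e\sum_{m\ge1}2^{-m}=e$. The law of $\mu$ entered only through (6), which also holds for $\mu-\delta_{X_i}$. ∎

### A.4 Proof of the theorem

Fix a model $(\mathcal P^*,q)$ with $\mathrm{KL}(f\|q)<\infty$. Put

$$p=nq,\qquad N=|\mathcal P^*|,\qquad\beta(B)=D_B(F,p),\qquad b=\beta(\mathcal X)=n\,\mathrm{KL}(f\|q).$$

It suffices to prove $\mathbb ED(F,\hat u)\le C(b+N)$.

**Step 1: reduction to underestimated cells.** Make $p$ admissible and apply (5). By the definition of $\zeta_{\mathcal X}$,

$$\frac{H(F,\hat u)}{256}+\frac\lambda2|\hat{\mathcal P}|\le\zeta_{\mathcal X}+\ell(p)-\ell(F)+(\lambda+2)N.$$

Since $\mathbb E[\ell(p)-\ell(F)]=b$, Lemma A.3 gives $\mathbb EH(F,\hat u)\le C(b+N)$.

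The common refinement of $\hat{\mathcal P}$ and $\mathcal P^*$ consists of two families:

- $\mathcal A_1$, the cells of $\mathcal P^*$ contained in a cell of $\hat{\mathcal P}$;
- $\mathcal A_2$, the cells of $\hat{\mathcal P}$ strictly contained in a cell of $\mathcal P^*$.

Apply Lemma A.2 on each of these cells. It then remains to show that

$$\mathbb E\sum_{A\in\mathcal A_1\cup\mathcal A_2}\Delta(A)\le C(b+N),\qquad\text{where }\Delta(A)=F(A)\log_+\frac{F(A)}{8\hat u(A)}.$$

**Step 2: the family $\mathcal A_1$.** Let $\mathcal N$ consist of the cells of $\mathcal P^*$ and their ancestors, so that $|\mathcal N|\le2N$. For an integer $t\ge0$, consider the cells $B\in\mathcal N$ that lie in a cell of $\hat{\mathcal P}$ and satisfy $F(B)>8e^t\hat u(B)$. Let $\mathcal B_t$ be the maximal ones, and let $E_t$ be their union. The sets $E_t$ decrease and are eventually empty. Moreover,

$$\sum_{A\in\mathcal A_1}\Delta(A)\le Z:=\sum_tF(E_t).$$

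The function $\theta=\exp(\frac12\sum_t1_{E_t})$ is constant on each cell of $\mathcal A_1$ and equals $1$ elsewhere. Since $\theta-1\le\sum_te^{t/2}1_{E_t}$, we have $\int(\theta-1)\hat u\le Z/8$. Apply (5) to $\theta\hat u$ on the common refinement, after making it admissible on $\mathcal A_1$. This gives

$$\tfrac12\sum_t\mu(E_t)\le Z/8+(\lambda+2)N.$$

Consequently,

$$Z\le\frac Z2+4(\lambda+2)N+\sum_t\sum_{B\in\mathcal B_t}\big(F(B)-2\mu(B)\big)_+.$$

We count how often a given $B$ occurs in this sum. If $B\in\hat{\mathcal P}$, then $\hat u(B)\ge1$, so $B$ occurs at most $1+\log_+F(B)$ times. Otherwise, maximality and (8), applied to its parent $B'$, give

$$8e^t\hat u(B)<F(B)\le F(B')\le8e^t\hat u(B')\le8e^{t+\kappa}\hat u(B),$$

so $B$ occurs at most $1+\kappa$ times. By (7),

$$\mathbb EZ\le CN+2\sum_{B\in\mathcal N}\big(1+\kappa+\log_+F(B)\big)F(B)\,e^{1-F(B)/8}\le C'N.$$

**Step 3: two local estimates.** From now on, all cells considered lie inside cells of $\mathcal P^*$, so $p$ is a polynomial on each of them.

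Suppose $K\in\hat{\mathcal P}$ and $\Delta(K)>0$. Then $F(K)>8\hat u(K)\ge8$. Using in (5) the competitor obtained by multiplying $\hat u$ by $e$ on $K$, we get $\mu(K)\le(e-1)\hat u(K)+1\le F(K)/2$. Hence

$$\Delta(K)\le Y_K:=F(K)\log F(K)\;1\{F(K)>8,\ \mu(K)\le F(K)/2\}.$$

By (7), the following holds both unconditionally and conditionally on any one observation:

$$\mathbb EY_K\le Ce^{-F(K)/16}\,1\{F(K)>8\}.\tag{11}$$

For the second estimate, call $X_i$ an *outlier* if $F(X_i)>4p(X_i)$. By (3), the expected number of outliers is at most $4b$. For a cell $B$ with $\beta(B)\le1$, put

$$\sigma_B=\int_B\log\min(F/p,4)\,d\mu+p(B)-F(B),\qquad W_B=\lambda+2+(\zeta_B+\sigma_B)_+.$$

Pointwise, $F\min(F/p,4)-2F+p\le9\,\mathrm{he}(F,p)$. So (6) gives $\mathbb Ee^{\sigma_B}\le e^{10}$. By Lemma A.3 and Cauchy-Schwarz, $\mathbb Ee^{W_B/8}\le C$. This also holds conditionally on $X_i=x$, for any $x\notin B$.

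Suppose that such a $B$ contains no outlier and is a union of $m_B$ cells of $\hat{\mathcal P}$. Then $\sigma_B=\ell_B(p)-\ell_B(F)$. Apply (5) to the competitor that merges these cells and equals $p+1/|B|$ on $B$. We obtain

$$\frac{H_B(F,\hat u)}{256}+\frac\lambda2m_B\le W_B.$$

By (3), the selected cells $K\subseteq B$ with $\Delta(K)>0$ have total $F$-mass at most $CW_B$. Since $\Delta(K)\le F(K)^2$, they contribute at most $CW_B^2$.

If there is at least one such $K$, then $8<F(B)\le2p(B)+2$. Also, $K$ lies at most $m_B$ generations below $B$, so (8) and (3) give

$$p(B)\le e^{\kappa m_B}p(K)\le e^{\kappa m_B}(2F(K)+2)\le e^{CW_B}.$$

Therefore

$$\sum_{K\in\hat{\mathcal P},\,K\subseteq B}\Delta(K)\le Z_B:=CW_B^2\;1\{1\le p(B)\le e^{CW_B}\}.$$

The exponential moment of $W_B$ yields a constant $c>0$ such that

$$\mathbb EZ_B\le C\psi(p(B)),\qquad\psi(y)=y^{-c}\,1\{y\ge1\}.\tag{12}$$

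This too holds conditionally on $X_i=x\notin B$.

Finally, for $x\in A\in\mathcal P^*$, let $\mathcal C(x)$ be the set of children of the cells $B$ with $x\in B\subseteq A$. By (8), the $p$-masses of these cells $B$ decrease geometrically, and each child has mass comparable to that of its parent. Hence

$$\sum_{B\in\mathcal C(x)}\psi(p(B))\le C.\tag{13}$$

**Step 4: the family $\mathcal A_2$.** We divide its cells into three groups.

*(a) Cells with $\beta(K)>1$.* Fix $m=2^j\ge8$, and consider all cells with $\beta(K)>1$ and $m\le F(K)<2m$. The maximal ones are disjoint. Those inside a given maximal cell $K_0$ form a chain $K_0\supsetneq K_1\supsetneq\cdots$, because two disjoint ones would have total mass at least $2m$.

From $\mathrm{kl}(F(K_l),p(K_l))\le\beta(K_0)$ we get $p(K_l)\ge me^{-1-\beta(K_0)}$. From (3) we get $p(K_0)\le4m+2\beta(K_0)$. By (8), the chain therefore has at most $C\beta(K_0)$ members. So there are at most $Cb$ cells for each $j$. By (11), group (a) has expected contribution at most $Cb\sum_je^{-2^j/16}\le C'b$.

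*(b) Cells with $\beta(K)\le1$ that contain an outlier $X_i$.* Such a cell belongs to $\mathcal C(X_i)$. If $F(K)>8$, then $1\le p(K)\le2F(K)+2$ by (3). So (11) gives $\mathbb E[Y_K\mid X_i]\le C\psi(p(K))$. Sum over $\mathcal C(X_i)$ using (13), and then over the outliers. The expected contribution is at most $Cb$.

*(c) Cells with $\beta(K)\le1$ and no outlier.* Let $B\supseteq K$ be the largest cell that has these two properties and lies in a cell of $\mathcal P^*$. It suffices to sum $Z_B$ over the cells $B$ so obtained. There are three possibilities.

- $B\in\mathcal P^*$. By (12), these cells contribute at most $CN$ in expectation.
- The parent of $B$ has $\beta>1$. Only finitely many cells have $\beta>1$, since $\beta$ is a finite absolutely continuous measure and cell volumes decay geometrically. The minimal ones are disjoint, so there are at most $b$ of them. Choose a point $x_l$ in each. Then $B$ belongs to some $\mathcal C(x_l)$, and (12) and (13) bound the expected contribution by $Cb$.
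- The parent of $B$ contains an outlier $X_i\notin B$. Then $B\in\mathcal C(X_i)$. Conditioning on $X_i$ and using (12) and (13) again gives $Cb$.

Together with Steps 1 and 2, this proves Theorem 3.1. ∎

## B Proofs of the Rates

### B.1 Approximation, and proof of Corollary 3.2

By Theorem 3.1 and (4), if $p$ is any positive multiple of a model density on $\mathcal P$, then

$$\mathbb E\,\mathrm{KL}(S^n\#f\|g)\lesssim D(f,p)+|\mathcal P|/n.\tag{14}$$

Let $K$ be convex with sup-norm diameter at most $h$, and let $\|f\|_{C^s(K)}\le A$. Adding a suitable multiple of $Ah^s$ to a Taylor polynomial gives a polynomial $p$ with $f<p\le f+CAh^s$ on $K$. Since $t\mapsto t^2/(f+t)$ increases, (3) gives

$$\mathrm{kl}(f,p)\le C\,\frac{A^2h^{2s}}{f+Ah^s}\quad\text{on }K.\tag{15}$$

Every $d$ successive cuts at least halve the longest side of a bounding box. The $2^{dj}$ cells of depth $dj$ thus have diameter $O(h)$, where $h=2^{-j}$. By (14) and (15), the risk is $O(h^s+h^{-d}/n)$ in general, and $O(h^{2s}+h^{-d}/n)$ if $f\ge c$. Optimizing over $j$ proves Corollary 3.2. ∎

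### B.2 A lower bound

The following is a form of Assouad's argument.

**Lemma B.1.** *Let $\rho\ge0$ satisfy $\int\rho\le1/2$. Let $\varphi$ be a density and $b_1,\dots,b_M\ge0$, with the sets $\{\varphi>0\},\{b_1>0\},\dots,\{b_M>0\}$ pairwise disjoint. Suppose that $\sum_k\int b_k\le1/4$ and that $\epsilon\le nH(\rho,\rho+b_k)\le1/20$ for every $k$. Then any class containing the densities*

$$f_\omega=\rho+\sum_k\omega_kb_k+\Big(1-\int\rho-\sum_k\omega_k\int b_k\Big)\varphi,\qquad\omega\in\{0,1\}^M,$$

*has $R_n\ge\epsilon M/(8n)$.*

*Proof.* Write $\eta_k=H(\rho,\rho+b_k)$. Cauchy-Schwarz gives $(\int b_k)^2\le4\eta_k$. Let $\omega,\omega'$ differ only in coordinate $k$. The coefficient of $\varphi$ is always at least $1/4$, so

$$H(f_\omega,f_{\omega'})\le\eta_k+\Big(\int b_k\Big)^2\le\frac1{4n}.$$

The two laws of the sample are therefore within $1/2$ in total variation.

On $U_k=\{b_k>0\}$, any estimator satisfies $H_{U_k}(f_\omega,\tilde f)+H_{U_k}(f_{\omega'},\tilde f)\ge\eta_k/2$. So the two corresponding risks on $U_k$ sum to at least $\eta_k/4$. Average over $\omega$, sum over $k$, and use $\mathrm{KL}\ge H$. ∎

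Fix a smooth $\Theta$ with $1_{[-1/2,1/2]^d}\le\Theta\le1_{[-1,1]^d}$. There is $a_0=a_0(s,d)\le1/20$ such that any sum of disjointly supported bumps $ah^s\Theta((x-y)/h)$, each with $0\le a\le a_0$ and $h\le1$, has $C^s$ norm at most $1$. Below, $\varphi$ is one of three fixed smooth densities. We take $L_0\ge2(1+\|\varphi\|_{C^s})$ for each of them.

### B.3 Proof of Theorem 4.1

For real $m>0$, call a dyadic cube *$m$-active* if $mJ(Q)\ge1$. From the definition of $J$,

$$J(Q)\le h_Q^{s+d},\qquad J(\text{dyadic parent of }Q)\ge2^sJ(Q).\tag{16}$$

**Upper bound.** Starting from $\mathcal X$, split every $n$-active cube into its $2^d$ dyadic children. This gives a partition into at most $2^dN_n$ cubes, each with $J(Q)<1/n$. Since $f\ge\rho$, (14) and (15) give $\hat R_n\lesssim N_n/n$.

**Packings force risk.** Let $3Q$ be the open cube concentric with $Q$ of side $3h_Q$. We claim that, for an integer $m\ge1$ and a family $\mathcal B$ of $m$-active cubes with disjoint triples,

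$$1+|\mathcal B|\lesssim mR_m.\tag{17}$$

Consider first any family of proper dyadic subcubes with disjoint triples and $mJ(Q)\ge\epsilon$, where $\epsilon\le1$. By symmetry, we may assume that at least half of them lie in $\{x_1\le1/2\}$. Keep those, and take $\varphi$ supported in $\mathcal X\cap\{x_1\ge3/4\}$.

For a kept cube $Q$ with center $y_Q$, put $b_Q=a_Qh_Q^s\Theta((x-y_Q)/h_Q)$, restricted to $\mathcal X$. When $a_Q=a_0$,

$$H(\rho,\rho+b_Q)\ge\int_Q\frac{b_Q^2}{4(\rho+b_Q)}\ge\frac{a_0^2J(Q)}4\ge\frac{a_0^2\epsilon}{4m}.$$

Decrease $a_Q$ until the two ends are equal. All the resulting densities $f_\omega$ belong to $\mathcal F_\rho$. By Lemma B.1, $mR_m$ is at least a constant times $\epsilon$ times the size of the family.

A single cube of side $1/2$ has $J\ge2^{-d-2s}/(L+1)$, so $mR_m\gtrsim1$. This also covers the case $\mathcal B=\{\mathcal X\}$. For all other families, take $\epsilon=1$. This proves (17).

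**Counting active cubes by packings.** Put $m_j=n2^{-js}$ for $j\ge0$. Go through the $m_j$-active cubes from smallest to largest, and keep a cube if its triple misses the triples already kept. Call the resulting family $\mathcal B_j$. By (16), no cube is $m_j$-active once $m_j<1$. Every $m_j$-active cube $Q$ has a *representative* $B\in\mathcal B_j$, with $h_B\le h_Q$ and $|y_B-y_Q|_\infty\le3h_Q$.

Given an $n$-active cube $Q$, let $B_0\in\mathcal B_0$ be its representative. As long as $\sum_{i\le j}h_{B_i}<h_Q$, the cube $B_j$ has a parent, which is $m_{j+1}$-active by (16). Let $B_{j+1}\in\mathcal B_{j+1}$ represent that parent. Then

$$h_{B_{j+1}}\le2h_{B_j},\qquad|y_{B_{j+1}}-y_{B_j}|_\infty\le7h_{B_j}.$$

The process must stop. When it does, $\sum_jh_{B_j}/h_Q\ge1$, and every $B_j$ satisfies $h_{B_j}\le2h_Q$ and $|y_{B_j}-y_Q|_\infty\le10h_Q$. Summing over $Q$ gives

$$N_n-1\le\sum_j\sum_{B\in\mathcal B_j}\ \sum_{\substack{Q:\ h_Q\ge h_B/2\\|y_Q-y_B|_\infty\le10h_Q}}\frac{h_B}{h_Q}\le4\cdot21^d\sum_j|\mathcal B_j|,$$

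because the inner sum contains at most $21^d$ cubes of each size.

The sequence $R_m$ is nonincreasing. Applying (17) with $m=\lceil m_j\rceil$ therefore gives

$$N_n\lesssim\sum_{j:\,m_j\ge1}m_jR_{\lceil m_j\rceil}\lesssim\sum_j\int_{m_{j+1}}^{m_j}R_{\lceil t\rceil}\,dt=\sum_{m=1}^nR_m.$$

**Exact orders.** Let $w(n)=n^{1-\gamma}\log^\delta(n+1)$. If $R_n\asymp w(n)/n$, the two ends of the chain of inequalities have the same order.

If instead $N_n\asymp w(n)$, the chain gives $R_n\lesssim w(n)/n$ and $cw(n)\le\sum_{m\le n}R_m\le Cw(n)$. For a large fixed integer $A$ and all large $n$, monotonicity yields

$$AnR_n\ge\sum_{n<m\le An}R_m\ge cw(An)-Cw(n)\ge w(n).\qquad∎$$

### B.4 Proof of Corollary 4.2

Put $\sigma=s(1+1/a)$. We count the $n$-active cubes of side $h$ whose first coordinate ranges over $[kh,(k+1)h]$.

For $k=0$, since $1<a<s$,

$$J\asymp h^{2s+d-1}\int_0^h\frac{dt}{t^a+h^s}\asymp h^{\sigma+d-1}.$$

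The number of such active cubes is of order $n^{(d-1)/(\sigma+d-1)}$ if $d\ge2$, and is $O(\log n)$ if $d=1$.

For $k\ge1$, we have $J\asymp h^{2s+d}(kh)^{-a}$. Put $h_0=n^{-1/(2s+d)}$ and $h_1=n^{-1/(2s+d-a)}$. The scales $h\ge h_0$ contribute a number of cubes of order $h_0^{-d}$. A scale $h<h_0$ contributes $O(h^{-d}(nh^{2s+d})^{1/a})$ cubes, and none unless $h\gtrsim h_1$. These bounds form a geometric progression whose end terms are of orders $h_0^{-d}$ and $h_1^{1-d}$. Their sum is $O(h_0^{-d}+h_1^{1-d}\log n)$.

For $d\ge2$, the term $h_1^{1-d}\log n$ is negligible against the count for $k=0$, because

$$(2s+d-a)-(\sigma+d-1)=(s-a)(1-1/a)>0.$$

For $d=1$, it is negligible against $h_0^{-1}$. In all cases,

$$N_n\asymp n^{d/(2s+d)}+n^{(d-1)/(\sigma+d-1)},$$

and Theorem 4.1 gives the rate. The first term dominates exactly when $\sigma d\ge2s(d-1)$, that is, when $a(d-2)\le d$. ∎

### B.5 Proofs of Theorem 4.3 and Proposition 4.4

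For $j\ge0$, the shell $\Sigma_j$ consists of $4^d-2^d$ dyadic cubes of side $2^j$. The set $\Sigma_{-1}$ consists of $2^d$ unit cubes. Call all of these *top cubes*. They and their dyadic subcubes are cells on which $\Phi$ is affine, so (15) can be used on them. Each region $\{|x|_\infty>2^k\}$, $k\ge0$, is a union of $2^d$ cells.

**The far region.** In both results, $f$ is bounded and $P(\Sigma_j)\lesssim2^{-\alpha j}$ for some $\alpha>0$. For Proposition 4.4 this holds with $\alpha=\gamma-d$, because its hypothesis implies $f\le B2^{-j\gamma}$ on $\Sigma_j$.

Let $k=\lceil(2/\alpha)\log_2n\rceil$, and take $p=n^{-1}\det\nabla\Phi$ on $\{|x|_\infty>2^k\}$. This region contributes to $D(f,p)$ at most

$$\frac{2^d}n+C\sum_{j\ge k}2^{-\alpha j}(1+j+\log n)\lesssim\frac1n.$$

There remain $O(\log(n+1))$ top cubes. Their number is negligible in (14).

**Upper bound in Theorem 4.3.** Let $h$ be the power of $2$ with $h\le n^{-1/(s+d)}<2h$. Put $j_0=\lceil\log_2t_n\rceil$ and $\varepsilon=\tau2^{dj_0}\asymp\tau t_n^d$. Then $h^{-d}\asymp n\tau$, and $P(\Sigma_{j_0+i})\le\varepsilon2^{-\alpha i}$ for $i\ge0$.

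Starting from the remaining top cubes, split $Q$ whenever $h_Q>h$ and $nP(Q)>1$. The shells $j<j_0$ contain $O(n\varepsilon)$ split cubes. In the shell $j_0+i$, counting by mass and by volume shows that the number of split cubes of side $2^lh$ is at most

$$Cn\varepsilon\min\{2^{-\alpha i},\,2^{d(i-l)}\}.$$

The sum over $l\ge0$ is $O(n\varepsilon(1+i)2^{-\alpha i})$. So the final partition has $O(n\varepsilon)$ cells.

On a final cube of side $h$, (15) gives an error $O(h^{s+d})=O(1/n)$. These cubes contribute $O(\varepsilon)$ in total.

Every other final cube has $P(Q)\le1/n$. On each of its dyadic subcubes of side $h$, apply Lemma A.1 to the polynomial in (15). This gives $f\le C((nh^d)^{-1}+h^s)\le C'\tau$ there. On such cubes in $\Sigma_j$, take the constant $p=\tau2^{-(d+1)(j-j_0)_+}$, and use

$$\mathrm{kl}(f,p)\le f\log_+(C'\tau/p)+p.$$

The shells $j<j_0$ contribute $O(\varepsilon)$ together. The shell $j_0+i$ contributes $O(\varepsilon[(1+i)2^{-\alpha i}+2^{-i}])$, which is summable in $i$. By (14), $\hat R_n\lesssim\varepsilon$.

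**Lower bound in Theorem 4.3.** Take $\rho=0$, and take $\varphi$ supported in $[-1,0]^d$. Place $M=\lfloor t_n/h\rfloor^d$ disjoint cubes of side $h$ in $[0,t_n]^d$. On the cube with center $y$, put the bump

$$a\,(h/2)^s\,\Theta\big(2(x-y)/h\big),\qquad a=\min\{a_0,\,1/(4T(1))\}.$$

Each bump has mass of order $1/n$, and at most $1/(20n)$. Their total mass is at most $a\tau t_n^d=aT(t_n)\le1/4$.

Under any $f_\omega$, the probability of $\{|X|_\infty>t\}$ is at most $T(t_n)\le T(t)$ for $1\le t<t_n$, and is zero for $t\ge t_n$. So $f_\omega\in\mathcal G_T$. Lemma B.1 gives $R_n\gtrsim M/n\asymp\tau t_n^d$. ∎

**Proof of Proposition 4.4.** Consider the shells $j<k$. If $2^{j\gamma}\le n$, divide $\Sigma_j$ into dyadic cubes of side $h_j\le1$, with $h_j\asymp(n2^{-j\gamma})^{-1/(2s+d)}$. By (15) and the hypothesis, this shell contributes to (14) at most a constant times

$$2^{jd}\big(2^{-j\gamma}h_j^{2s}+h_j^{-d}/n\big)\asymp n^{-2s/(2s+d)}\,2^{-jd(\gamma/(2s+d)-1)}.$$

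This is summable in $j$, since $\gamma>2s+d$.

If $2^{j\gamma}>n$, keep the top cubes and take $p=B2^{-j\gamma}\ge f$, so that $\mathrm{kl}(f,p)\le p$. These shells contribute $O(n^{-1+d/\gamma})=O(n^{-2s/(2s+d)})$ in total. ∎
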